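\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\hat{\G}}
\DeclareMathOperator{\ath}{artanh}

\title{Low order conditioning corrects for multiplicity\\ in dynamic genetic networks:\\ a sharp threshold at $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q^{th}$ order dependence DAG of a dynamic Bayesian network is estimated by keeping an edge when its sample partial correlation exceeds a threshold $\tau$ in absolute value, given every set of $q$ genes. We ask what the many inactive genes of an experiment contribute as conditioning variables. We show that they correct for multiple testing. Among $N$ independent Gaussian genes with a common unknown autocorrelation, a false edge survives with probability at most $N^{-q+o(1)}$ as soon as $\tau>3/5$. The bound is uniform in the number of time points. It depends on the autocorrelation only through one ratio of eigenvalues, and it holds even for random walks. At first order, the case of the G1DBN procedure, the bound is $O(1/N)$ and holds at $\tau=3/5$. For edges between an inactive gene and an arbitrary one, the critical threshold is $1/\sqrt2$. Both constants are sharp at every order, and so is the exponent $q$. For white noise we also determine the price paid by the true edges.
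\end{abstract}

\section*{Introduction}

Gene expression time series have many genes $p$ and few time points $n$, and most genes play no part in the process under study. For such data, L\`ebre \cite{Lebre} approximates the minimal DAG of a dynamic Bayesian network (DBN) by the $q^{th}$ order conditional dependence DAG $\G^{(q)}$. This DAG has the edge $X^j_{t-1}\to X^i_t$ when no set of $q$ other variables observed at time $t-1$ makes the two endpoints independent. Step~1 of her procedure G1DBN estimates $\G^{(1)}$, scoring each edge by the largest of its $p-1$ p-values. She observes that this score is conservative and that the usual multiple testing corrections do not suit it, and she chooses its threshold by a heuristic.

How conservative is the score? An inactive gene explains nothing in the population. In a short series it may explain an edge away by chance. Adding inactive genes thus creates more candidates for false edges, and also more opportunities to delete them. We determine which effect wins.

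\paragraph{Low order independence graphs}
Static low order graphs were studied by Wille and B\"uhlmann \cite{WB}, Castelo and Roverato \cite{CR} and Wien\"obst and Li\'skiewicz \cite{WL}. The consistency theorems for procedures which minimize a dependence measure over conditioning sets \cite{KB,BKM,ATHW} take $n$ large enough compared with $\log p$ for all the measures to be estimated accurately. Chance deletions are then negligible. Error bounds based on the largest p-value \cite{TB,SSV} use one conditioning set for which the null hypothesis holds. They bound the probability of a false edge by the level of that single test, a bound which does not decrease with $p$ and which requires a valid test. Under autocorrelation the usual test is not valid: the correlation of two independent random walks does not even tend to zero \cite{Yule,ESW}. The loss of true edges by conditional independence screening was recently analyzed for bivariate autoregressions in \cite{Reale}.

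\paragraph{Spurious correlations and proximity graphs}
The \emph{largest} correlations produced by irrelevant variables are well understood \cite{HR,CJ,FSZ}. We need instead the \emph{smallest} partial correlation which they leave to a given pair. A first order partial correlation is the cosine of an angle of a spherical triangle. So the estimate of $\G^{(1)}$ is an empty region graph, a spherical relative of the $\beta$-skeleton of Kirkpatrick and Radke \cite{KR}. Devroye \cite{Dev} studied the expected size of empty region graphs in fixed dimension, as the number of points tends to infinity. Here the dimension is $n-2$, and we need bounds that hold for every dimension and every number of points.

\paragraph{Two critical thresholds}
We show that when the partial correlation threshold exceeds $3/5$, examining about $N^q$ sets of inactive genes reduces the probability of a false edge between two such genes to about $N^{-q}$ or less. The expected number of these edges is $O(N)$ at order~1 and at most $N^{o(1)}$ at order~2, and it tends to zero from order~3 on. The threshold involves neither $n$, nor $N$, nor the autocorrelation. Below $3/5$ the bound fails by a power of $N$. When one endpoint is an arbitrary gene, the same transition occurs at $1/\sqrt2$.

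Section~\ref{sec:def} sets out the model. The bounds on false edges are stated in Section~\ref{sec:false}. Section~\ref{sec:sharp} deals with power and sharpness, and Section~\ref{sec:g1} returns to G1DBN. All proofs are in the Appendix.

\begin{table}[h]
\caption{Notations}
\centering
\begin{tabular}{|ll|}
\hline
$P=\{1,\dots,p\}$, $P_j=P\setminus\{j\}$ & observed genes\\
$I\subseteq P$, $N=|I|$ & inactive genes and their number\\
$x_k$, $y_k$ & centered series of gene $k$ as regulator, as target\\
$\mu$ & law of the centered series of an inactive gene\\
$R_q(i,j)$ & smallest absolute partial correlation of order $q$\\
$\Gh^{(q)}_\tau$ & estimate of $\G^{(q)}$ with threshold $\tau$\\
\hline
\end{tabular}
\end{table}

\section{Sample low order dependence DAGs}\label{sec:def}

\subsection{Background}

We observe $X=\{X^k_t;\ k\in P,\ 1\le t\le n\}$. Let $x_k$ and $y_k$ be the vectors $(X^k_1,\dots,X^k_{n-1})$ and $(X^k_2,\dots,X^k_n)$, each with its own average subtracted. They lie in a Euclidean space of dimension $n-2$. We write $r(x,y\mid z_1,\dots,z_q)$ for the cosine of the angle between the projections of $x$ and $y$ on the orthogonal complement of $z_1,\dots,z_q$. It is set to $0$ if one projection vanishes. This is the sample partial correlation, and $r(x,y)$ is the sample correlation.

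\begin{Def}[Sample $q^{th}$ order DAG]
For $q\ge1$ and $0<\tau<1$, the DAG $\Gh^{(q)}_\tau$ has the edge $j\to i$, that is $X^j_{t-1}\to X^i_t$ for all $t$, whenever
\[
R_q(i,j):=\min_{Q\subseteq P_j,\ |Q|=q}\big|r(x_j,y_i\mid x_k,\ k\in Q)\big|>\tau .
\]
\end{Def}

With least squares estimates, Step~1 of G1DBN at level $\alpha_1$ returns exactly $\Gh^{(1)}_\tau$, where $\sqrt{n-4}\;\tau/\sqrt{1-\tau^2}$ is the upper $\alpha_1/2$ quantile of the Student distribution $t(n-4)$.

\subsection{Inactive genes}

\begin{Ass}\label{ass:in}
There is a set $I$ of $N\ge q+2$ inactive genes, for which $X^k_t=m_k+s_k\xi^k_t$ with constants $m_k\in\R$ and $s_k>0$. The processes $\xi^k$ are independent copies of a process $\xi$ with stationary increments, and are independent of the genes outside $I$.
\end{Ass}

Nothing is assumed about the other genes, which we call active. A centered series is a function of its increments. Hence $x_k/s_k$ and $y_k/s_k$ have the same law $\mu$ for all $k\in I$. An edge between two distinct genes, at least one of them inactive, is \emph{false}: it is absent from $\G^{(q)}$.

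\begin{Ass}\label{ass:g}
The law $\mu$ is a centered Gaussian law, and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of its covariance matrix satisfy $0<\lambda_1\le K\lambda_{q+2}$.
\end{Ass}

This only excludes series that lie close to a space of dimension $q+1$. Let $n\ge q+4$. For white noise, $K=1$. For a stationary process with spectral density $f$, one can take $K=\sup f/\inf f$. For a random walk, the covariance is the pseudo-inverse of the Laplacian of a path. Then $\lambda_k$ is proportional to $\sin^{-2}\frac{\pi k}{2(n-1)}$, and $K=(q+2)^2$ is valid for every $n$.

\section{False edges of $\Gh^{(q)}_\tau$}\label{sec:false}

\subsection{First order}

\begin{Thm}\label{thm:one}
There is an absolute constant $C$ such that, under Assumptions \ref{ass:in} and \ref{ass:g} with $q=1$, the following holds for $i\ne j$.
\begin{itemize}
\item[(a)] If $i$ and $j$ are inactive, then $\Pb\big(R_1(i,j)>3/5\big)\le CK/N$.
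\item[(b)] If $i$ or $j$ is inactive and $\tau>1/\sqrt2$, then
$\Pb\big(R_1(i,j)>\tau\big)\le \dfrac{CK}{(2\tau^2-1)N}$.
\end{itemize}
Part (b) remains true if $\mu$ is any mixture of laws satisfying Assumption~\ref{ass:g} with the same $K$.
\end{Thm}

So a gene has on average a bounded number of inactive parents, however many genes and time points there are. The last statement allows each inactive gene to have its own randomly drawn autocorrelation.

Some dependence on $K$ is necessary. Suppose that all genes are sinusoids of one frequency in $(0,\pi)$, with independent standard Gaussian coefficients. All series then lie in a plane, all first order partial correlations are $\pm1$, and $\Gh^{(1)}_\tau$ is complete for every $\tau$. This defect disappears if signs are taken into account. Call the edge $j\to i$ \emph{sign-stable at level $\tau$} if the numbers $r(x_j,y_i\mid x_k)$, $k\ne j$, are all larger than $\tau$ or all smaller than $-\tau$.

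\begin{Thm}\label{thm:sign}
Let Assumption~\ref{ass:in} hold with $q=1$, let $\mu$ give mass zero to every line through the origin, and let $i\neq j$.
\begin{itemize}
\item[(a)] If $\mu$ is symmetric and log-concave and $i,j$ are inactive, then $j\to i$ is sign-stable at level $3/5$ with probability at most $118/(N-1)$.
\item[(b)] If $i$ or $j$ is inactive and $\tau>1/\sqrt2$, then $j\to i$ is sign-stable at level $\tau$ with probability at most $8\tau^2/\big((2\tau^2-1)(N-1)\big)$.
\end{itemize}
\end{Thm}

Both theorems concern the size of the sets of series which delete an edge,
\[
F_\tau(x,y)=\{z:\ r(x,y\mid z)\le\tau\},\qquad D_\tau(x,y)=\{z:\ |r(x,y\mid z)|\le\tau\}.
\]
They rest on the following inequality, which does not involve the dimension.

\begin{Prop}\label{prop:weak}
Let $\mu$ give mass zero to every line through the origin, let $Y\sim\mu$ and let $\eps>0$.
\begin{itemize}
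\item[(a)] If $\mu$ is symmetric and log-concave and $Y'$ is an independent copy of $Y$, then
$\Pb\big(\mu(F_{3/5}(Y',Y))\le\eps\big)\le59\,\eps$.
\item[(b)] For all $x\ne0$ and $\tau>1/\sqrt2$, we have
$\Pb\big(\mu(F_\tau(x,Y))\le\eps\big)\le\frac{4\tau^2}{2\tau^2-1}\,\eps$.
\end{itemize}
\end{Prop}

A flat picture explains the constants. The ball centered at $x$ and passing through a random point $y$ has a uniformly distributed mass, so this mass is rarely small. In high dimension the mass lies near an equator, from which the segment $xy$ is seen under an angle of $45^\circ$. This gives $1/\sqrt2$. If $x$ is random too, the same holds for the ball centered at $y$. By log-concavity, the ball of the same radius about the \emph{midpoint} is at least as heavy as the lighter of the two. From its equator the segment is seen under the angle $2\arctan\frac12$, whose cosine is $3/5$.

\subsection{Higher orders}

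\begin{Thm}\label{thm:q}
Let Assumptions \ref{ass:in} and \ref{ass:g} hold with $q\ge2$, and let $i\ne j$. Suppose either (a) that $i$ and $j$ are inactive and $\tau>3/5$, or (b) that $i$ or $j$ is inactive and $\tau>1/\sqrt2$. Then
\[
\Pb\big(R_q(i,j)>\tau\big)\le N^{-q}\exp\big(C\sqrt{\log N}\big),
\]
where $C$ depends only on $q$, $\tau$ and $K$.
\end{Thm}

The idea is that the normalized sum of $q$ inactive series has law $\mu$ again, so each conditioning set contains a further ``virtual'' inactive gene. There are about $N^q$ of them. Although they are strongly dependent, they hit a prescribed set almost as efficiently as independent ones (Lemma~\ref{lem:hit}). Summing over pairs gives a familywise bound.

\begin{Cor}\label{cor:fwer}
Let Assumptions \ref{ass:in} and \ref{ass:g} hold with fixed $q\ge3$ and $K$, and let $N\ge p/2$. Fix $\tau>3/5$. With probability at least $1-p^{2-q+o(1)}$, uniformly in $n$, no edge of $\Gh^{(q)}_\tau$ joins two distinct inactive genes. If $\tau>1/\sqrt2$, then with the same probability no edge joins an inactive gene to any other gene.
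\end{Cor}

\section{Power and sharpness}\label{sec:sharp}

\subsection{The effect of white noise}

Inactive genes can delete true edges too. For white noise their effect has a simple form on Fisher's scale. Let $\zeta_{ij|Q}$ be $\ath$ of the population partial correlation of $X^i_t$ and $X^j_{t-1}$ given $X^Q_{t-1}$, and write $u_+=\max(u,0)$.

\begin{Thm}\label{thm:white}
Let Assumption~\ref{ass:in} hold with $\xi$ a Gaussian white noise. Let $n\to\infty$ and $(\log N)/n\to\gamma\in(0,\infty)$, with $q\geq1$ fixed.
\begin{itemize}
\item[(a)] Suppose that the active genes form a fixed stationary Gaussian AR(1) process with nonsingular error covariance. For active $i$ and $j$, in probability,
\[
\ath R_q(i,j)\ \longrightarrow\ \min_{Q\subseteq P_j\setminus I,\ |Q|\le q}\ \big(|\zeta_{ij|Q}|-(q-|Q|)\gamma\big)_+ .
\]
\item[(b)] Suppose that all genes are inactive. For $i\ne j$,
\[
\frac1n\log\Pb\big(R_q(i,j)>\tau\big)\ \longrightarrow\ -\log\cosh(\ath\tau+q\gamma).
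\]
\end{itemize}
\end{Thm}

Each place of the conditioning set that is given to an inactive gene thus lowers Fisher's statistic by $(\log N)/n$. Since $\ath\frac35=\log2$, an edge resists the sets of inactive genes at the critical threshold when $|\zeta_{ij|\emptyset}|>q\gamma+\log2$. In comparison, a marginal test of level $N^{-q}$, calibrated with the knowledge that the noise is white, requires $|\zeta_{ij|\emptyset}|>q\gamma+\log\big(1+\sqrt{1-e^{-2q\gamma}}\big)$. The two requirements differ by $O(e^{-2q\gamma})$.

\subsection{The constants cannot be improved}

In Theorem~\ref{thm:white}(b), the probability of a false edge is $N^{-\kappa+o(1)}$ with
\[
\kappa=q+\frac1\gamma\Big(\ath\tau-\log2+\log\big(1+e^{-2\ath\tau-2q\gamma}\big)\Big).
\]
Taking $\gamma$ large gives the next statement.

\begin{Cor}\label{cor:sharp}
Let $q\ge1$. For each $\tau<3/5$, the bounds of Theorems \ref{thm:one}(a) and \ref{thm:q}(a) fail by a positive power of $N$, already for white noise. For no $\tau<1$ can their exponent $q$ be replaced by a larger one.
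\end{Cor}

\begin{Prop}\label{prop:sharp}
Let $q\ge1$ and $\tau<1/\sqrt2$. There is $\kappa<q$ with the following property. For all large $N$, there are $n$ and a stationary Gaussian process with one active gene $i$, satisfying Assumptions \ref{ass:in} and \ref{ass:g} with $K=1$, such that $\Pb(R_q(i,j)>\tau)\ge N^{-\kappa}$ for all $j\in I$.
\end{Prop}

\section{Consequences for \textit{G1DBN}}\label{sec:g1}

\paragraph{Choice of the first threshold}
The thresholds $3/5$ and $1/\sqrt2$ amount to comparing all $p-1$ Student statistics of an edge with $\frac34\sqrt{n-4}$ and $\sqrt{n-4}$. For the $n=18$ time points of the yeast data in \cite{Lebre}, the first corresponds to $\alpha_1\approx0.014$. The value $\alpha_1=0.05$ used there with 786 regulators corresponds to $\tau\approx0.50$, below the critical value.

\paragraph{Periodic genes}
Both data sets of \cite{Lebre} consist of genes selected for periodicity. Such series may lie near a plane, which makes $K$ large. Requiring the $p-1$ statistics to have the same sign costs no additional regression, and it removes $K$ from the bound (Theorem~\ref{thm:sign}). The price is that a true edge is lost if some single gene reverses its sign.

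\paragraph{Other networks}
The proofs of Theorems \ref{thm:one} to \ref{thm:q} use only the two endpoints and $N-2$ conditioning genes, since further genes can only delete edges. Hence part (b) of each also applies to every edge between distinct modules, in a network made of $N$ independent copies of one module. There all genes may be active, and the assumptions on $\mu$ bear on the regulator and its copies. For the same reason the bounds hold for the static graphs of \cite{WB}, with correlated arrays in place of time points.

\section{Discussion and conclusion}

The minimum over many conditioning sets is usually seen as a cost of low order methods. We have shown that above a universal threshold it is also a multiplicity correction, and one that needs no estimate of the autocorrelation. Its strength is set by the order. First order conditioning leaves a sparse graph on the inactive genes, which is what Step~2 of G1DBN needs. Third order conditioning isolates them.

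These results identify rates and critical values. Their constants are not optimized and are too large to serve as numerical error guarantees. They do not cover self-loops, the population edges of $\G^{(q)}$ that are absent from the minimal DAG, or the p-values of Step~2, which reuse the data of Step~1.

Two questions remain. We do not know whether the factor $\exp(C\sqrt{\log N})$ can be removed from Theorem~\ref{thm:q}. If so, order 2 would give a bounded expected number of false edges among all inactive genes. It would also be useful to extend the power formula of Theorem~\ref{thm:white} to autocorrelated inactive genes.

\bigskip
\noindent\textbf{\Large APPENDIX}
\appendix

\section{Proofs}

\subsection{Lemmas \ref{lem:cap} to \ref{lem:white} and proofs}

Let $\rho=r(x,y\mid z)$, and let $\mathrm{vol}(x,y,z)$ be the volume of the parallelepiped spanned by the three vectors. Dividing the inner product of the projections of $x,y$ on $z^\perp$ by the area which they span gives
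\begin{equation}\label{eq:cot}
\frac{\rho}{\sqrt{1-\rho^2}}=\frac{\langle x,y\rangle|z|^2-\langle x,z\rangle\langle y,z\rangle}{|z|\,\mathrm{vol}(x,y,z)} .
\end{equation}
If the denominator vanishes, $\rho$ is the sign of the numerator. In all cases, $\rho\le3/5$ if and only if the numerator is at most $3/4$ of the denominator.

Let $x,y$ be linearly independent. After positive rescaling, there are orthonormal coordinates $z=(z_0,z_1,z_\perp)$ in which $x=(1,-T,0)$ and $y=(1,T,0)$, with $T>0$ and
\[
\theta:=T^2=\frac{1-r(x,y)}{1+r(x,y)} .
\]
For $z_0\ne0$ we use the \emph{chart} $\sigma=z_1/(Tz_0)$, $w=z_\perp/(Tz_0)$, and we put $\eta=|w|$. Then
\begin{equation}\label{eq:chart}
\frac{\rho}{\sqrt{1-\rho^2}}
=\frac{z_1^2-\theta z_0^2+(1-\theta)|z_\perp|^2}{2T|z_\perp||z|}
=\frac{\sigma^2-1+(1-\theta)\eta^2}{2\eta\sqrt{1+\theta\sigma^2+\theta\eta^2}} .
\end{equation}

\begin{Lem}[One cap]\label{lem:cap}
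Fix $x\ne0$ and $0<\kappa<1$. For $y\notin\R x$, let $H(y)$ be the set of $z\notin\R x$ such that $r(x,z)\ge r(x,y)$ and $r(y,z\mid x)\ge-\kappa$.
\begin{itemize}
\item[(i)] If $z\in H(y)$, then $\rho/\sqrt{1-\rho^2}\le\big(r(x,y)_++\kappa\big)/\sqrt{1-\kappa^2}$.
\item[(ii)] If $Y\sim\mu$ and $\mu(\R x)=0$, then $\Pb\big(\mu(H(Y))\le\eps\big)\le2(1+1/\kappa)\eps$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Let $d_z\le d_y$ be the angles that $z$ and $y$ make with $x$. Put $r=\cos d_y$ and $\cos\omega=r(y,z\mid x)$, with $\omega\in[0,\pi)$. The right side of (\ref{eq:cot}) equals
\[
(\cot d_y\sin d_z-\cos d_z\cos\omega)/\sin\omega .
\]
If $d_z\ge\pi/2$, this numerator is at most $\sin d_z(\cot d_y-\cot d_z)\le0$. If $d_z<\pi/2$, then $\cot d_y\sin d_z\le r_+\le\cos d_z$. For $\cos\omega\ge0$ the numerator is then at most $r_+(1-\cos\omega)\le r_+\sin\omega$. For $-\kappa\le\cos\omega<0$ it is at most $r_++\kappa$, while $\sin\omega\ge\sqrt{1-\kappa^2}$.

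(ii) We use the averaging argument behind Rankin's bound \cite{Rankin}. Suppose that $\{y:\mu(H(y))\le\eps\}$ has mass $b>0$, and draw $Y_1,Y_2$ independently from $\mu$ conditioned on this set. The variable $r(Y_1,Y_2\mid x)$ is the inner product of two independent, identically distributed unit vectors, so its mean is nonnegative. It is therefore at least $-\kappa$ with probability at least $\kappa/(1+\kappa)$. On that event $Y_1\in H(Y_2)$ or $Y_2\in H(Y_1)$. Hence $\kappa/(1+\kappa)\le2\eps/b$.
\end{proof}

\begin{Lem}[Two caps]\label{lem:two}
Let $\mu$ have an even log-concave density $f$ on $\R^m$, $m\ge2$. Put $C(x,y)=\{z:r(x,z)\ge r(x,y)\}$. If $2/3\le r(x,y)<1$, then
\[
\mu\big(F_{3/5}(x,y)\big)\ge\tfrac1{16}\min\big\{\mu(C(x,y)),\ \mu(C(y,x))\big\}.
\]
\end{Lem}

\begin{proof}
We may assume that both caps have positive mass. Here $0<\theta\le1/5$.

\emph{The measure in the chart.} Let $\nu$ be the image in the chart of the restriction of $\mu$ to $\{z_0>0\}$. By a theorem of Ball \cite{Ball}, $\|v\|_f=\big(\int_0^\infty s^{m-1}f(sv)\,ds\big)^{-1/m}$ is a norm. The density of $\nu$ on $\R^{m-1}$ is proportional to $\|(1,T\sigma,Tw)\|_f^{-m}$, which is a convex function raised to the power $-m$. For such a density, the Borell--Brascamp--Lieb inequality \cite{Borell,BL} states that
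\begin{equation}\label{eq:bbl}
\frac1{\nu(\lambda B_1+(1-\lambda)B_2)}\le\frac\lambda{\nu(B_1)}+\frac{1-\lambda}{\nu(B_2)}
\end{equation}
for compact sets $B_1,B_2$ of positive mass and $0\le\lambda\le1$.

\emph{Three ellipsoids.} Since $3\arctan T<\pi/2$, both caps lie in $\{z_0>0\}$. The points of $C(x,y)$ satisfy $(1+\theta)(1-\theta\sigma)^2\ge(1-\theta)^2(1+\theta\sigma^2+\theta\eta^2)$. This is equivalent to $(1-\sigma)\big(3-\theta+(1-3\theta)\sigma\big)\ge(1-\theta)^2\eta^2$, which describes the ellipsoid
\[
E_-:\quad u^2+\frac{\eta^2}{B^2}\le1,\qquad u=\frac{\sigma+a}{1+a},\quad a=\frac{1+\theta}{1-3\theta}\le3,\quad B^2=\frac4{1-3\theta}.
\]
Likewise $C(y,x)$ is mapped into the mirror image $E_+$ of $E_-$ under $\sigma\mapsto-\sigma$. Let $E_0=\{\sigma^2+\eta^2/B^2\le1\}$. On $E_0$, the last numerator in (\ref{eq:chart}) is at most $(3-\theta)\eta^2/4$. Also $\eta^2\le4(1+\theta\eta^2)$ there, so the denominator is at least $\eta^2$. Thus $\rho\le3/5$ on $E_0$, and by symmetry $\mu(F_{3/5}(x,y))\ge2\nu(E_0)$. It remains to show that $\nu(E_0)\ge\frac1{32}\min\{\nu(E_-),\nu(E_+)\}$.

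\emph{A heavy slice.} One of the halves $\{u\ge0\}$, $\{u\le0\}$ of $E_-$ has mass $v\ge\nu(E_-)/2$. Let $B_s$ be the part of this half where $|u|\ge s$, and choose $M_-\in(0,1)$ with $\nu(B_{M_-})=v/2$. As $\frac23B_0+\frac13B_{3M_-}\subseteq B_{M_-}$, inequality (\ref{eq:bbl}) gives $\nu(B_{3M_-})\le v/4$. So the part where $M_-\le|u|\le3M_-$ has mass at least $v/4$. Cut it into four slices of equal width in $u$, and let $W_-$ be the heaviest. Then $\nu(W_-)\ge\nu(E_-)/32$. The width of $W_-$ in $\sigma$ is at most $(1+a)M_-/2\le2M_-$. So for some $c_-$, all its points satisfy
\[
|\sigma-c_-|\le M_-\le|u|,\qquad \eta\le B\sqrt{1-M_-^2}.
\]
Define $W_+\subseteq E_+$, $c_+$ and $M_+$ in the same way.

\emph{Combining the slices.} Suppose that $c_-\ge0$. A point of $W_-$ with $\sigma\ge0$ has $\sigma\le u$, because $\sigma\le1$ on $E_-$. A point with $\sigma<0$ has $|\sigma|\le M_-\le|u|$. Hence $W_-\subseteq E_0$. Similarly, $W_+\subseteq E_0$ if $c_+\le0$. In the remaining case, choose $\lambda\in(0,1)$ with $\lambda c_-+(1-\lambda)c_+=0$, and put $M=\lambda M_-+(1-\lambda)M_+$. On $\lambda W_-+(1-\lambda)W_+$ we have $|\sigma|\le M$ and, by concavity, $\eta\le B\sqrt{1-M^2}$. This set lies in $E_0$, and by (\ref{eq:bbl}) its mass is at least $\min\{\nu(W_-),\nu(W_+)\}$.
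\end{proof}

We write $\Pi_V$ for the orthogonal projection on a subspace $V$.

\begin{Lem}[Almost orthogonal series]\label{lem:orth}
Let $\dim V\le k$, and let $L$ be spanned by $s$ independent $\mathcal N(0,\Sigma)$ vectors, where $0<\lambda_1(\Sigma)\le K\lambda_{k+s}(\Sigma)$. For $0<\eps\le1$, there is $c=c(k,s,\eps)>0$ such that
$\Pb\big(\|\Pi_V\Pi_L\|\le\eps\big)\ge cK^{-ks/2}$.
\end{Lem}

\begin{proof}
Normalize $\lambda_{k+s}=1$. The $s$ vectors are the columns of $\Sigma^{1/2}\Gamma$, with $\Gamma$ a standard Gaussian matrix. Let $\Pi$ be the projection on $\Sigma^{1/2}V$. The matrices $A_0=\Sigma^{1/2}\Pi\Gamma$ and $A_1=\Sigma^{1/2}(\mathrm{Id}-\Pi)\Gamma$ are independent, and the columns of $A_1$ are orthogonal to $V$. Their covariance differs from $\Sigma$ by a matrix of rank at most $k$, so its $s^{th}$ eigenvalue is at least $1$. Hence the smallest singular value of $A_1$ is at least $1$ with a probability bounded below in terms of $s$. Moreover $\|A_0\|\le\sqrt K\|\Pi\Gamma\|$, which is at most $\eps/2$ with probability at least $c'(k,s,\eps)K^{-ks/2}$. On both events, each unit vector $b\in\R^s$ satisfies $|\Pi_V(A_0+A_1)b|\le\eps/2$ and $|(A_0+A_1)b|\ge1/2$.
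\end{proof}

The next proof uses cross-ratios to compare masses, in the spirit of the isoperimetric inequality of Lov\'asz \cite{Lov}.

\begin{Lem}[Sign reversals]\label{lem:sign}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:g} with $q=1$, we have $\mu(F_\tau(x,y))\le CK\mu(D_\tau(x,y))$ whenever $0\le r(x,y)<1$ and $\tau\ge3/5$.
\end{Lem}

\begin{proof}
Let $D=D_{3/5}(x,y)$, $S=\{z:\rho<-3/5\}$ and $G=\{z\neq0:z_0^2+z_1^2\le|z|^2/225\}$. We have $F_\tau\subseteq D_\tau\cup S$ and $D\subseteq D_\tau$, and Lemma~\ref{lem:orth} gives $\mu(G)\ge c/K$. So it suffices to prove
\begin{equation}\label{eq:iso}
\mu(S)\,\mu(G)\le4\mu(D).
\end{equation}

Here $\theta\le1$. By (\ref{eq:chart}), the points of $S$ have $z_0\ne0$, $|\sigma|<1$ and $\eta<2/3$. A point with $\sigma^2\le3/2$ and $2/3\le\eta\le1$ lies in $D$: it is not in $S$, and its numerator is at most $\frac12+\eta^2\le\frac32\eta$. The points of $G$ have $z_0=0$ or $\eta>1$.

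Consider a plane through the origin which contains a point $z=(1,T\sigma,Tw)$ of $S$ and a unit vector $z'\in G$. In the chart it is a line with direction $(z_1'-z_0'T\sigma,\ z'_\perp-z_0'Tw)$. The first component has modulus at most $\sqrt2/15$, and the second has norm at least $(\sqrt{224}-1)/15$. Their ratio is less than $1/8$. So the points of the line with $\eta\le1$ have $|\sigma|\le1+\frac18\cdot\frac53<\sqrt{3/2}$.

Choose an affine parameter $s$ on the line such that $\eta^2=\eta_0^2+s^2$. Then $\{\eta\le2/3\}=[-s_1,s_1]$ and $\{\eta\le1\}=[-s_2,s_2]$, with $0<s_1\le\frac23s_2$. These four endpoints cut the projective line into four arcs. The inner arc contains all its points of $S$, the outer arc contains all its points of $G$, and the two remaining arcs lie in $D$.

Now take any basis $Z,Z'$ of the plane, and parametrize the projective line by $Z_\varphi=Z\cos\varphi+Z'\sin\varphi$, with $\varphi$ modulo $\pi$. Let $\alpha$, $\beta$, $g_1$, $g_2$ be the lengths in $\varphi$ of the inner, the outer and the two remaining arcs. By invariance of the cross-ratio,
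\[
\frac{\sin g_1\sin g_2}{\sin\alpha\sin\beta}=\frac{(s_2-s_1)^2}{4s_1s_2}\ge\frac1{24}.
\]
Since $\alpha+\beta\le\pi$, both $\sin\alpha$ and $\sin\beta$ are at least $\frac2\pi\min(\alpha,\beta)$. Therefore $g_1+g_2\ge2\sqrt{g_1g_2}\ge\frac14\min(\alpha,\beta)$, and
\[
\big|\{\varphi:Z_\varphi\in S,\ Z_{\varphi+\pi/2}\in G\}\big|\le\min(\alpha,\beta)\le4\,\big|\{\varphi:Z_\varphi\in D\}\big| .
\]
The inequality between the extreme terms holds trivially for a plane which misses $S$ or $G$. Take $Z,Z'$ independent with law $\mu$. For each $\varphi$, the vectors $Z_\varphi$ and $Z_{\varphi+\pi/2}$ are again independent with law $\mu$, so taking expectations gives (\ref{eq:iso}).
\end{proof}

Second moment arguments for sums of Gaussian vectors are familiar from sparse regression codes \cite{VJT}, where the target is a ball. We need a version for arbitrary targets that is uniform in the dimension.

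\begin{Lem}[Sums hit arbitrary sets]\label{lem:hit}
Let $q\ge2$ and $0<\delta\le1$. There are $C,c>0$, depending only on $q$ and $\delta$, with the following property. Let $Z_1,\dots,Z_q$ be independent with a centered Gaussian law $\mu$, and put $\bar Z=(Z_1+\dots+Z_q)/\sqrt q$. Let $\mu(A)=a>0$, and let $\mathcal K$ be a set of $q$-tuples such that $\Pb\big((Z_1,\dots,Z_q)\in\mathcal K\mid\bar Z\in A\big)\ge\delta$. Draw $q$ independent samples from $\mu$, each of size
\[
M\ge a^{-1/q}\exp\big(C\sqrt{1+\log(1/a)}\big).
\]
With probability at least $c$, some tuple formed by taking one vector from each sample lies in $\mathcal K$.
\end{Lem}

\begin{proof}
By a linear change of variables on its support, we may take $\mu$ standard. For $S\subset\{1,\dots,q\}$ of size $s$, $1\le s\le q-1$, put
\[
h_S=\Pb(\bar Z\in A\mid Z_k,\ k\in S),\qquad \psi_S=\sqrt{2\log(1/h_S)} .
\]
We first show that, given $\bar Z\in A$, all the $h_S$ are likely to be at most about $a^{1-s/q}$.

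\emph{One set of each size.} Let $K_0=4q/\delta$. By Markov's inequality, $h_S>K_0a^{1-s/q}$ has probability at most $a^{s/q}/K_0$. Finner's inequality \cite{Finner} states that $\E\prod f_S\le\prod(\E f_S^d)^{1/d}$ for nonnegative functions of independent variables, when each variable occurs in $d$ of the functions. We apply it with $d=\binom{q-1}{s-1}$. The probability that $h_S>K_0a^{1-s/q}$ for \emph{all} $S$ of size $s$ is then at most $(a^{s/q}/K_0)^{q/s}\le a/K_0$. So given $\bar Z\in A$, with probability at least $1-\delta/4$, there is for each $s$ a set $S'$ of size $s$ with
\[
\psi_{S'}\ge\psi^*_s:=\sqrt{2\big(\log(a^{s/q-1}/K_0)\big)_+}\,.
\]

\emph{All sets.} Let $u(v)=\Pb(Z_1+v\in B)$ for a set $B$ of positive measure. Then $\nabla\log u(v)=\E(Z_1\mid Z_1+v\in B)$. By Jensen's inequality, $\exp(\lambda|\nabla\log u|)\le e^{\lambda^2/2}/u$ for all $\lambda>0$. So $|\nabla\log u|\le\sqrt{2\log(1/u)}$, and $\sqrt{2\log(1/u)}$ is $1$-Lipschitz. Now $h_S=u\big(\sum_{k\in S}Z_k/\sqrt{q-s}\big)$ for a dilate $B$ of $A$. Hence $\psi_S$ is a $\sqrt q$-Lipschitz function of $(Z_1,\dots,Z_q)$.

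Given $\bar Z$, this tuple is exchangeable and is standard Gaussian on an affine subspace. For $|S|=|S'|$, the difference $\psi_S-\psi_{S'}$ thus has conditional mean $0$. By the Gaussian Poincar\'e inequality, its conditional variance is at most $4q$. By Chebyshev's inequality, all these differences are at most some $C_1=C_1(q,\delta)$ with conditional probability at least $1-\delta/4$. Together with the previous step, this gives $\psi_S^2/2\ge(\psi_s^*)^2/2-C_1\psi^*_s$, and so
\begin{equation}\label{eq:light}
h_S\le\Lambda a^{1-|S|/q}\ \text{ for all }S,\qquad \Lambda=K_0\exp\big(C_1\sqrt{2\log(1/a)}\big).
\end{equation}

\emph{Second moment.} Call a tuple good if it lies in $\mathcal K$, has $\bar Z\in A$ and satisfies (\ref{eq:light}). We have shown that this has probability $g\ge\delta a/2$. Let $W$ count the good tuples among the $M^q$ available ones. Choose $C$ so that the hypothesis implies $b:=Ma^{1/q}\ge\Lambda$. Then $\E W\ge\delta b^q/2$. Two tuples which share exactly the positions in $S$ are both good with probability at most $g\Lambda a^{1-|S|/q}$, and disjoint tuples are independent. Hence
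\[
\E W^2\le(\E W)^2+\E W\Big(1+\sum_S\Lambda b^{\,q-|S|}\Big)\le(\E W)^2+2^qb^q\,\E W .
\]
Finally $\Pb(W>0)\ge(\E W)^2/\E W^2\ge(1+2^{q+1}/\delta)^{-1}$.
\end{proof}

\begin{Lem}[Shift of Fisher's statistic]\label{lem:white}
Fix $s\ge1$, $\eps>0$ and $\zeta_0<\infty$. Let $x,y\in\R^m$ be nonzero, with $\zeta=\ath|r(x,y)|\le\zeta_0$. Let $\zeta^*$ be the minimum of $\ath|r(x,y\mid Z_k,\ k\in Q)|$ over the sets $Q$ of $s$ among $N$ independent standard Gaussian vectors. If $m\to\infty$ and $(\log N)/m\to\gamma\in(0,\infty)$, then uniformly in $x,y$ and for some $c>0$,
\[
\Pb(\zeta^*<\zeta-s\gamma-\eps)\to0,\qquad
\Pb\big(\zeta^*>(\zeta-s\gamma)_++\eps\big)=O\big(\exp(-e^{cm})\big).
\]
\end{Lem}

\begin{proof}
First condition on one standard Gaussian vector $z$. Changing the sign of $y$ if necessary, we have $T=e^{-\zeta}$. Put $U=\log(|z|/|z_\perp|)$, and let $\varphi$ be the polar angle of $(z_0,z_1)$. Then $U$ is exponential with rate $m-2$, and $\varphi$ is uniform and independent of $U$. For $\zeta'=\ath r(x,y\mid z)$, formula (\ref{eq:chart}) reads
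\begin{equation}\label{eq:hyp}
\sinh\zeta'=\sinh\zeta\cosh U-\cosh\zeta\sinh U\cos2\varphi .
\end{equation}
In particular $|\zeta'-\zeta|\le U$. Conditioning on $s$ vectors amounts to $s$ such steps, in dimensions $m,\dots,m-s+1$. It therefore changes $\ath|r|$ by at most a sum of independent exponential variables with rates $m-2,\dots,m-s-1$. By Chernoff's bound, this sum exceeds $v$ with probability at most $m^se^{-(m-s-2)v}$. A union bound over at most $N^s$ sets proves the first claim.

For the second, let $0<\eps'<\min(\gamma,\eps/(2s))$ and $v=\min(\zeta,\gamma-\eps')$. Formula (\ref{eq:hyp}) gives $\zeta'=\zeta-v$ at $U=v$, $\varphi=0$. By uniform continuity there is $\delta>0$, independent of $m,x,y$, such that $U\in[v,v+\delta]$ and $|\varphi|\le\delta$ imply $|\zeta'|\le(\zeta-\gamma)_++2\eps'$. This event has probability at least $c'e^{-m(\gamma-\eps')}$. For large $m$, it occurs for some vector of a block of $\lfloor N/s\rfloor$, except with probability $\exp(-e^{\eps'm/2})$. Project orthogonally to that vector and repeat with a fresh block, $s$ times in all. The statistic stays below $\zeta_0+\eps$ throughout and ends below $(\zeta-s\gamma)_++\eps$.
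\end{proof}

\subsection{Proofs of the Propositions and Theorems}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
(b) Take $\kappa=2\tau^2-1$ in Lemma~\ref{lem:cap}. Since $(1+\kappa)/\sqrt{1-\kappa^2}=\tau/\sqrt{1-\tau^2}$, part (i) gives $H(y)\subseteq F_\tau(x,y)$, and part (ii) concludes.

(a) A symmetric log-concave law has an even log-concave density on the span of its support \cite{Borell}. We work in this span, whose dimension is at least $2$. Take $\kappa=2/25$, for which $(\frac23+\kappa)/\sqrt{1-\kappa^2}<\frac34$. By Lemma~\ref{lem:cap}, the pairs with $r(Y',Y)<2/3$ contribute at most $27\eps$. For the other pairs, Lemma~\ref{lem:two} shows that $\mu(C(Y',Y))$ or $\mu(C(Y,Y'))$ must be at most $16\eps$. Given $Y'$, the first of these is the upper tail probability of the variable $r(Y',Y)$ at its observed value. It is thus at most $16\eps$ with probability at most $16\eps$. The same holds for the second, and $27+2\cdot16=59$.
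\end{proof}

For Theorems \ref{thm:one} to \ref{thm:q} we use a common reduction. We may take all $s_k=1$. Partial correlation is symmetric in its two arguments, so we call $Y$ the series of an inactive endpoint and $Y'$ that of the other endpoint. Let $Z_1,\dots,Z_{N-2}$ be the vectors $x_k$ of $N-2$ inactive genes other than $i$ and $j$. All these vectors are independent. They all have law $\mu$, except possibly $Y'$ in case (b). In that case we condition on $Y'$, and may assume $Y'\ne0$ since otherwise there is no edge.

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:sign}]
If a variable $V\in[0,1]$ satisfies $\Pb(V\le\eps)\le A\eps$ for all $\eps$, then
\begin{equation}\label{eq:int}
\E(1-V)^{N-2}=\int_0^1(N-2)(1-\eps)^{N-3}\,\Pb(V\le\eps)\,d\eps\le\frac A{N-1}.
\end{equation}
For a sign-stable edge, one of the two sets $F_\tau(\pm Y',Y)$ contains no $Z_k$. Theorem~\ref{thm:sign} follows from (\ref{eq:int}) and Proposition~\ref{prop:weak}, applied to $V=\mu(F_\tau(\pm Y',Y))$ with each sign.

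The set $D_\tau(Y',Y)$ does not change with the sign of $Y'$. So Lemma~\ref{lem:sign} gives $\mu(D_\tau(Y',Y))\ge(CK)^{-1}\min_\pm\mu(F_\tau(\pm Y',Y))$ almost surely. By Proposition~\ref{prop:weak},
\begin{equation}\label{eq:weakD}
\Pb\big(\mu(D_\tau(Y',Y))\le\eps\big)\le2CKA_\tau\,\eps ,
\end{equation}
with $\tau=3/5$, $A_\tau=59$ in case (a), and $A_\tau=4\tau^2/(2\tau^2-1)$ in case (b). If $R_1(i,j)>\tau$, then $D_\tau(Y',Y)$ contains no $Z_k$, so (\ref{eq:int}) proves Theorem~\ref{thm:one}. The conclusion of Lemma~\ref{lem:sign} is linear in $\mu$ and Proposition~\ref{prop:weak}(b) needs no log-concavity. Hence case (b) extends to mixtures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
All constants depend only on $q,\tau,K$. Take $\tau_0=3/5$ in case (a), and $\tau_0\in(1/\sqrt2,\tau)$ in case (b). Choose $\eps\in(0,1)$ with $(1-\eps^2)\frac{1-\tau_0}{1+\tau_0}\ge\frac{1-\tau}{1+\tau}$. Fix linearly independent values $x,y$ of $Y',Y$. Let $A$ be $D_{\tau_0}(x,y)$ with the plane spanned by $x,y$ removed; this plane has mass zero. Let $\mathcal K$ be the set of tuples with $|r(x,y\mid z_1,\dots,z_q)|\le\tau$.

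We check the hypothesis of Lemma~\ref{lem:hit}. An orthogonal matrix with constant first row transforms $Z_1,\dots,Z_q$ into $\bar Z,Z'_2,\dots,Z'_q$. These vectors are independent with law $\mu$ and have the same span. Fix $\bar Z=z\in A$. Let $V$ be the span of $x,y,z$, and $L$ that of $Z'_2,\dots,Z'_q$. By Lemma~\ref{lem:orth} with $k=3$ and $s=q-1$, we have $\|\Pi_L\Pi_V\|\le\eps$ with probability at least a constant $\delta>0$. On this event, every $v$ in the span of $x,y$ satisfies
\[
(1-\eps^2)\,\mathrm{dist}(v,\R z)^2\le\mathrm{dist}(v,\R z+L)^2\le\mathrm{dist}(v,\R z)^2 .
\]
For any Euclidean norm, the cosine $r$ between $x$ and $y$ satisfies
\[
\frac{1-|r|}{1+|r|}=\inf_{b\in\R}\frac{\|x-by\|^2}{\|x+by\|^2}.
\]
So passing from the norm $\mathrm{dist}(\cdot,\R z)$ to $\mathrm{dist}(\cdot,\R z+L)$ multiplies this ratio by at least $1-\eps^2$. By the choice of $\eps$, the tuple lies in $\mathcal K$. Lemma~\ref{lem:hit} therefore applies; call its constants $C_2$ and $c$.

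Put $a_0=N^{-q}e^{B\sqrt{\log N}}$, with a large constant $B$. We may assume $a_0<1$, as otherwise there is nothing to prove. Since $\lambda_3\ge\lambda_{q+2}$, inequality (\ref{eq:weakD}) holds at $\tau_0$. So $\mu(A)<a_0$ with probability $O(a_0)$. When $\mu(A)\ge a_0$, the sample size
\[
M=\Big\lceil a_0^{-1/q}\exp\big(C_2\sqrt{1+q\log N}\big)\Big\rceil
\]
is admissible in Lemma~\ref{lem:hit}. If $B$ is large enough, the $N-2$ vectors $Z_k$ contain at least $e^{\sqrt{\log N}}$ disjoint groups of size $qM$. Given $x,y$, the groups delete the edge independently, each with probability at least $c$. Hence
\[
\Pb\big(R_q(i,j)>\tau\big)\le O(a_0)+\exp\big(-c\,e^{\sqrt{\log N}}\big)=O(a_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
(a) Fix a set $Q\subseteq P_j$ of at most $q$ active genes. By ergodicity, $\ath r(x_j,y_i\mid x_k,\ k\in Q)$ converges to $\zeta_{ij|Q}$, which is finite. Condition on the active genes and project orthogonally to the $x_k$, $k\in Q$. Up to scale, the inactive series become independent standard Gaussian vectors in dimension $n-2-|Q|$. By Lemma~\ref{lem:white}, the minimum of $\ath|r|$ over the completions of $Q$ by $q-|Q|$ inactive genes converges to $(|\zeta_{ij|Q}|-(q-|Q|)\gamma)_+$. It remains to minimize over the finitely many $Q$.

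(b) Put $b=\ath\tau$ and $\zeta=\ath|r(x_j,y_i)|$. The correlation $r(x_j,y_i)$ has density proportional to $(1-r^2)^{(n-5)/2}$. So for fixed $0<v<v'\le\infty$,
\[
\Pb(v<\zeta<v')=\exp\big(-n\log\cosh v+o(n)\big).
\]
Let $0<\eps<b$. If $\zeta\le b+q\gamma-\eps$, then by Lemma~\ref{lem:white} the genes other than $i,j$ delete the edge, except with probability $O(\exp(-e^{cn}))$. Letting $\eps\to0$ gives the upper bound.

For the lower bound, condition on $b+q\gamma+\eps<\zeta<b+q\gamma+2\eps$. By Lemma~\ref{lem:white}, with probability tending to $1$ no set $Q$ avoiding $i$ deletes the edge. Since $x_j$ is isotropic, the conditioning does not change the law of $(x_i,y_i)$, and the component of $x_j$ orthogonal to $y_i$ keeps a uniform direction. The lag one autocorrelation $r(x_i,y_i)$ tends to $0$ in probability. Hence so do $r(x_i,x_j)$ and $\ath|r(x_j,y_i\mid x_i)|-\zeta$. This settles $Q=\{i\}$ if $q=1$. If $q\ge2$, Lemma~\ref{lem:white} in $x_i^\perp$ with $s=q-1$ settles the sets containing $i$. So the edge survives with conditional probability tending to $1$, and we let $\eps\to0$.
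\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $n-1$ be a large multiple of $4$. Choose $q+1$ Fourier frequencies $2\pi l/(n-1)$ in $(0,\pi)$, one of them equal to $\pi/2$. Their normalized sines and cosines form an orthonormal basis of a space $V$ of centered vectors, of dimension $2q+2$. Let $\xi$ be the sum of these sinusoids with independent standard Gaussian coefficients, plus a white noise of variance $1/(n-2)$. This process is stationary and has $\lambda_1=\lambda_{q+2}$. Let gene $i$ be an independent stationary Gaussian sinusoid of frequency $\pi/2$. Then $y_i$ and $x_i$ are multiples of two orthonormal vectors $e_1,e_2\in V$, on which we condition.

For $k\in I$ write $x_k=a_ke_1+b_k+\epsilon_k$. Here $a_k$ is standard Gaussian, $b_k$ is standard Gaussian in $V\cap e_1^\perp$, and $\epsilon_k$ is the noise. As $n\to\infty$ with $N$ fixed, the Gram matrix of $e_1$, $e_2$ and these $x_k$ converges in law to the nonsingular one obtained when the $\epsilon_k$ are orthonormal and orthogonal to $V$. Since $R_q(i,j)>\tau$ is an open condition, it suffices to bound its probability from below in this limit.

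Let $\Pi$ be the projection orthogonal to the $x_k$, $k\in Q$. The vector $e_1-\sum_{k\in Q\cap I}a_k\epsilon_k$ is orthogonal to all of them, so $|\Pi e_1|\ge\big(1+\sum_{k\in Q\cap I}a_k^2\big)^{-1/2}$. Moreover $\Pi x_j=a_j\Pi e_1+\Pi b_j+\epsilon_j$, and $\epsilon_j$ is orthogonal to the first two terms. If $|b_j|\le\delta\le a_j|\Pi e_1|$, the partial correlation $\rho$ of $x_j$ and $y_i$ given $Q$ thus satisfies
\[
\frac\rho{\sqrt{1-\rho^2}}\ge\frac{a_j|\Pi e_1|-\delta}{\sqrt{1+\delta^2}} .
\]
As $\tau<1/\sqrt2$, there are $c<1$ and $\delta>0$ with $(c-\delta)/\sqrt{1+\delta^2}>\tau/\sqrt{1-\tau^2}$. For large $N$, the edge then survives on the event
\[
a_j\ge c\sqrt{2q\log N},\qquad|b_j|\le\delta,\qquad\max_{k\in I\setminus\{j\}}a_k^2\le2\log N .
\]
This event has probability $N^{-qc^2+o(1)}$, so any $\kappa\in(qc^2,q)$ is suitable.
\end{proof}

\end{document}
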